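# Sharp Rates for Partial Counterfactual Identification under Bounded Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Melnychuk, Frauen and Feuerriegel showed that the expected counterfactual outcome has non-informative bounds over smooth Markovian structural causal models with at least two noise variables. We determine how large the derivatives must be for this to happen. Outcomes have compact support, and derivatives are measured in Gaussian coordinates of the noise.

For bounded outcome densities, a bound $M$ on the derivatives of any one order $k\ge2$ gives explicit informative bounds that do not depend on the noise dimension. For Beta-type densities, we construct matching models. In particular, if the densities are smooth and positive on their closed supports, the ignorance interval ends at distance of exact order $M^{-3/k}$ from the ends of the support as $M\to\infty$. For $k=2$ we find the exact asymptotic constant. For the same densities, a sufficiently large but fixed Lipschitz bound ($k=1$) is still non-informative. The main tool is a weighted Gaussian isoperimetric inequality, proved by needle decomposition.

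## 1 Introduction

A patient received treatment $a'$ and had outcome $y'$. What outcome should we expect, had the same patient received treatment $a$? The answer, $Q=\mathbb E(Y_a\mid a',y')$, is the *expected counterfactual outcome of the [un]treated*. It depends on the joint law of the two potential outcomes, so even a randomized trial does not determine it.

One response is to assume that the outcome is a monotone function of a single noise variable [2]. Melnychuk, Frauen and Feuerriegel [1] drop this assumption and study the range of $Q$ over all structural causal models (SCMs) that fit the data. Their Theorem 1 says that, with $d\ge2$ noise variables, the bounds on $Q$ are the ends of the outcome support, even for $C^\infty$ functions. They therefore turn from smoothness to the curvature of level sets.

Their theorem concerns the existence of derivatives and leaves their size free. In this paper, we bound the $k$-th derivatives by $M$, in Gaussian noise coordinates, and ask how close $Q$ can come to the ends of the support.

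Our **main contributions**, all for compactly supported outcomes and uniform in $d\ge2$, are as follows.

1. For smooth positive densities, we strengthen the negative result: the bounds stay non-informative among $C^\infty$ models with one fixed Lipschitz constant (Theorem 1).
2. For all bounded densities, we prove a converse: any fixed modulus of continuity for the gradients makes the bounds informative. For derivative bounds of order $k\ge2$ we give formulas (Theorem 2).
3. For Beta-type densities, we find the exact rate at which the bounds approach the ends of the support as $M\to\infty$, for every $k$. For $k=2$, our formula is asymptotically exact, including its constant (Theorem 3).

## 2 Related Work

**(1) Point counterfactual identification** holds for monotone mechanisms [2] and for mechanisms selected by optimal transport [3, 4]. It fails in general for multi-dimensional noise [5].

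**(2) Partial counterfactual identification.** The closest work is [1], whose setting and query we use. Besides the non-informativeness theorem, it states that bounded curvature of level sets gives informative bounds. That argument is by contradiction and does not compute the bounds, and we do not use it. The same paper describes two ways of increasing $Q$: bending counterfactual level sets around the factual one, and changing the factual function. Our constructions are quantitative versions of these ideas.

Bodik [6] treats the same query through an assumed cross-world correlation. Tan, Blanchet and Syrgkanis [7] use Lipschitz regularization to make neural partial identification consistent. Zhang [8] obtains sharp interventional bounds from Lipschitz continuity in the treatment, whereas our constraint acts on the noise.

**(3) Isoperimetry.** We build on the Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson, its extension by Bakry and Ledoux [9], and Klartag's needle decomposition [10]. Weighted Gaussian perimeters have been studied for weights of prescribed form [11]. We need a version in which only the regularity and the distribution of the weight are known.

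**Research gap.** We know of no earlier work that computes how the ignorance interval of $Q$ depends on a derivative bound in the noise.

## 3 Partial Counterfactual Identification under a Derivative Bound

### 3.1 Preliminaries

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and CDF, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and its density, $\mathcal H^{j}$ for Hausdorff measure, and $B$ for the Beta function. The *law* of a function on $\mathbb R^d$ is its law under $\gamma$. We put
$$\|g\|_k=\sup_{z\in\mathbb R^d,\ |v|=1}|\partial_v^k g(z)|.$$
Thus $\|g\|_1$ is the Lipschitz constant and $\|g\|_2$ is the largest operator norm of the Hessian.

**SCMs.** In the class $\mathfrak B(C^k,d)$ of [1], the treatment $A$ is binary and $Y=f_Y(A,U_Y)$. The noise $U_Y$ is uniform on $(0,1)^d$ and independent of $A$, and $f_Y(a,\cdot)$ is $C^k$ on the open cube. We describe the same class by
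$$g_a(z)=f_Y\big(a,\Phi(z_1),\dots,\Phi(z_d)\big),\qquad g_a\in C^k(\mathbb R^d).$$
Throughout, $d\ge2$.

**Data.** The observational law $P_a=\mathbb P(Y\mid a)$ has support $[l_a,u_a]$, density $\rho_a$ and CDF $F_a$. Let $L$ be the larger of the two support lengths. Fix $a'\ne a$ and $y'\in(l_{a'},u_{a'})$ with $\rho_*=\rho_{a'}(y')\in(0,\infty)$. Put
$$p=F_{a'}(y'),\quad p_*=\min(p,1-p),\quad x_0=\Phi^{-1}(p),\quad I=\varphi(x_0),\quad D=\min(y'-l_{a'},\,u_{a'}-y').$$
Finally, let $W=u_a-Y$ with $Y\sim P_a$, and let $G$ be the CDF of $W$.

**Definition 1 (Compatible SCMs).** An SCM is *compatible* if $g_0,g_1$ have laws $P_0,P_1$ and the measure
$$\Pi(\mathrm dz)=\frac{\gamma(z)}{\rho_*\,|\nabla g_{a'}(z)|}\,\mathcal H^{d-1}(\mathrm dz)\quad\text{on } E=\{g_{a'}=y'\}$$
has mass one. Its counterfactual query is $Q=\int g_a\,\mathrm d\Pi$.

These are the formulas of [1, Lemmas 1 and 2] in Gaussian coordinates. The measure $\Pi$ is the posterior of the noise.

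**Assumption $(k,M)$.** The SCM lies in $\mathfrak B(C^k,d)$ and $\|g_0\|_k,\|g_1\|_k\le M$.

**Definition 2 (Gap).** Let $\operatorname{Gap}_k(M)=u_a-\sup Q$, where the supremum is over compatible SCMs with noise dimension $d$ that satisfy Assumption $(k,M)$.

The upper bound of the ignorance interval is informative exactly when the gap is positive. Replacing $Y$ by $-Y$ turns every result below into one about the lower bound.

**Definition 3 (Beta-type laws).** A law on $[l,u]$ is of *Beta type* if its density is $(y-l)^{\alpha_--1}(u-y)^{\alpha_+-1}$ times a positive $C^\infty$ function on $[l,u]$, where $\alpha_\pm\ge1$.

We always use this continuous version of the density. If $P_a$ is of Beta type, we define $\alpha\ge1$ and $c_0>0$ by $\rho_a(u_a-s)\sim c_0s^{\alpha-1}$ as $s\downarrow0$. Smooth positive densities have $\alpha=1$.

### 3.2 Non-Informative Bounds under a Lipschitz Constraint

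**Theorem 1 (Non-informative bounds).** *Let $P_0,P_1$ be of Beta type with $\alpha=1$. There is an $M_0<\infty$, independent of $d$, such that $\operatorname{Gap}_1(M)=0$ for all $M\ge M_0$. This remains true if only $C^\infty$ SCMs are allowed.*

So steep functions are not needed for non-informativeness. The construction has a ridge of $g_a$ along the factual level set, with bounded slopes and an increasingly sharp crest. The next section shows that the gradients must lose equicontinuity in any such construction.

## 4 Derivative Sensitivity Model

We now treat $M$ as a sensitivity parameter.

### 4.1 Informative Bounds

The level set $E$ separates mass $p$ from mass $1-p$, so its Gaussian area is at least $I$. If $w=u_a-g_a$ is small on most of $E$, regularity makes it small in a layer around $E$. The data limit the mass of that layer. The following lemma makes this trade-off precise.

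**Lemma 1 (Weighted isoperimetry).** *Let $g\in C^1(\mathbb R^d)$ and $E=\{g=y'\}$ satisfy $\gamma(g<y')=p$ and $\int_E\gamma\,\mathrm d\mathcal H^{d-1}<\infty$. Let $w\ge0$ be bounded and continuous, let $\Theta\ge0$ be a bounded Borel function, and let $0<\varepsilon'\le\varepsilon$. Suppose that, for every line and every point $z$ on it with $w(z)<\varepsilon$,*
$$w(z)+\int_S\Theta(w)\,\mathrm d\mathcal H^1\ge\varepsilon',\tag{1}$$
*where $S$ is the component of $\{w<\varepsilon\}$ in the line that contains $z$. Then*
$$\int_E w\gamma\,\mathrm d\mathcal H^{d-1}+\int\Theta(w)\,\mathrm d\gamma\ \ge\ \varepsilon' I\Big(1-\frac{\gamma(w<\varepsilon)}{p_*}\Big).$$

**Theorem 2 (Informative bounds).** *The following hold for every compatible SCM, every $d\ge2$ and every $\varepsilon>0$.*

*(a) Under Assumption $(1,M)$,*
$$u_a-Q\ge\frac1{\rho_*M}\Big[\varepsilon I\Big(1-\frac{G(\varepsilon)}{p_*}\Big)-\frac M2G(\varepsilon)\Big].$$

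*(b) Under Assumption $(2,M)$,*
$$u_a-Q\ge\frac1{\rho_*\sqrt{2MD}}\Big[\varepsilon I\Big(1-\frac{G(\varepsilon)}{p_*}\Big)-\frac{\sqrt{2M}}{\pi}\,\mathbb E(\varepsilon-W)_+^{1/2}\Big].\tag{2}$$

*(c) Under Assumption $(k,M)$ with $k\ge3$, inequality (2) holds with $M$ replaced by $C_kL^{1-2/k}M^{2/k}$, where $C_k$ is the Landau–Kolmogorov constant.*

*(d) Let $\rho_a$ be bounded. Then the bounds in (b) and (c) are positive for small $\varepsilon$. More generally, if $\nabla g_0$ and $\nabla g_1$ have a modulus of continuity $\omega$, then $l_a+c\le Q\le u_a-c$, where $c>0$ depends only on $\omega,y',P_0,P_1$.*

Bound (2) involves only $M$ and the observational laws. Optimizing it is a search over one real variable.

**Remark 1 (Uniform coordinates).** Suppose instead that the Hessians of $f=f_Y(a,\cdot)$ on the cube have norm at most $M$. The mean value theorem gives $|\partial_if|\le L+M$. The chain rule then gives $\|g_a\|_2\le M/(2\pi)+\varphi(1)(L+M)\le(L+M)/2$. So (2) also yields dimension-free bounds in the coordinates of [1].

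**Remark 2 (The tail condition).** By integration by parts, (2) is positive for small $\varepsilon$ whenever
$$\limsup_{\varepsilon\downarrow0}G(\varepsilon)/\sqrt\varepsilon<I\sqrt{8/M}.$$
This constant is optimal. Take $g_{a'}=F_{a'}^{-1}(\Phi(z_1))$ with $P_{a'}$ of Beta type, any $M\ge\|g_{a'}\|_2$, and $g_a=Me^{-(z_1-x_0)^2/2}$. Then $G(\varepsilon)\sim I\sqrt{8\varepsilon/M}$ and $Q=u_a$.

### 4.2 Sharp Rates

**Theorem 3 (Sharp rates and constant).** *Let $P_0,P_1$ be of Beta type. The following hold as $M\to\infty$, uniformly in $d\ge2$. They also hold if only $C^\infty$ SCMs are allowed.*

*(a) If $\alpha>1$, then $\operatorname{Gap}_1(M)\asymp M^{-\alpha/(\alpha-1)}$.*

*(b) For each $k\ge2$ and $\alpha\ge1$,*
$$\operatorname{Gap}_k(M)\asymp M^{-\frac{2\alpha+1}{k(2\alpha-1)}}.$$

*(c) For $k=2$ and $\alpha\ge1$,*
$$\operatorname{Gap}_2(M)\sim\frac{2\alpha-1}{2\alpha+1}\cdot\frac{I\,\varepsilon_M}{\rho_*\sqrt{2MD}},\qquad \varepsilon_M=\Big(\frac{\sqrt2\,\pi I}{c_0B(\alpha,\frac12)\sqrt M}\Big)^{\frac2{2\alpha-1}}.$$
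*In particular, if $\alpha=1$,*
$$\operatorname{Gap}_2(M)\sim\frac{\pi^2}{6}\cdot\frac{I^3}{\rho_{a'}(y')\,\rho_a(u_a)^2\sqrt{2D}}\;M^{-3/2}.$$

Theorems 1 and 3 together cover every order $k\ge1$ and every exponent $\alpha\ge1$. Letting $M\to\infty$ recovers [1, Theorem 1] for Beta-type laws.

**Example 1.** Let both laws be uniform on $[0,1]$ and let $y'=1/2$. For $k\ge2$, the smallest derivative bound that permits $Q\ge1-\delta$ has order $\delta^{-k/3}$ as $\delta\to0$. For $k=1$ it stays bounded. For $k=2$, the gap is asymptotic to $\pi^2/(6(2\pi M)^{3/2})\approx0.104\,M^{-3/2}$.

## 5 Discussion

For smooth positive densities, the line between non-informative and informative bounds runs between bounded gradients and equicontinuous gradients. Adding noise variables changes neither the rates nor the constant in Theorem 3.

Our assumption and the curvature assumption of [1] are not nested. Flat level sets allow arbitrarily large derivatives, while a bounded Hessian allows sharply curved level sets near an extremum.

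There are three limitations. Sharpness is asymptotic, and we do not claim that (2) is attained at a fixed $M$. The constructions need Beta-type laws, which is more restrictive than the hypothesis of [1, Theorem 1]; Theorem 2 has no such restriction. Finally, sharpness is proved for Gaussian coordinates only.

## Appendix A. Proofs of the Informative Bounds

We use three known results.

* **Needle decomposition** [10, Theorem 1.2, for Gaussian space]. If $f$ is bounded and measurable with $\int f\,\mathrm d\gamma=0$, then $\gamma$ is a mixture of probability measures $\mu$ with $\int f\,\mathrm d\mu=0$. Almost every $\mu$ is either a point mass or a *needle*: a measure with density $e^{-\Psi}$ on an open interval of a line, where $\Psi$ is smooth and $\Psi''\ge1$.
* **Perimeter** [12, Chapter 5]. If $O$ is open and $\partial O$ has locally finite $\mathcal H^{d-1}$ measure, then $O$ has locally finite perimeter, and its perimeter measure is at most $\mathcal H^{d-1}$ restricted to $\partial O$.
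* **Landau–Kolmogorov inequality.** On $\mathbb R$, $\|f''\|_\infty\le C_k\|f\|_\infty^{1-2/k}\|f^{(k)}\|_\infty^{2/k}$.

Let $J=\varphi\circ\Phi^{-1}$ on $[0,1]$. It is concave and symmetric about $1/2$, it vanishes at both ends, and $J''=-1/J$. Extend it with period one. The extension is a concave nondecreasing function of the distance to $\mathbb Z$, so it is even and subadditive. Concavity also gives
$$J(p')\ge I\,(1-|p'-p|/p_*)\qquad\text{for all }p'\in\mathbb R.\tag{3}$$

### Proof of Lemma 1

**Step 1: decomposition.** Let $O=\{g<y'\}$ and decompose $\gamma$ with $f=1_O-p$. Since $f$ never vanishes, there are no point masses. Since $\gamma(E)=0$, almost every needle has $\mu(O)=p$ and $\mu(E)=0$.

Let $N$ be the interval of a needle. Let $r$ and $V$ be its density and CDF, both defined on the whole line. Then
$$r\ge J(V).\tag{4}$$
This is the one-dimensional case of [9], and here is a proof. Outside $N$ both sides vanish. On $(0,1)$, the positive function $i=r\circ V^{-1}$ satisfies $i''\le-1/i$. If $J-i$ were positive somewhere, it would have a positive interior maximum. There $(J-i)''\ge1/i-1/J>0$, which is impossible.

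**Step 2: crossings.** Let $X\subset N$ consist of the points lying in the closures of both $N\cap\{g<y'\}$ and $N\cap\{g>y'\}$. We claim that, for bounded continuous $\psi\ge0$, the sum $\sum_X\psi r$ is bounded by a measurable function of $\mu$ whose average is at most $\int_E\psi\gamma\,\mathrm d\mathcal H^{d-1}$.

First let $\psi$ have compact support, and let $f_n$ be standard mollifications of $1_O$. Every interval around a point of $X$ contains a point where $f_n\to1$ and a point where $f_n\to0$. Taking small disjoint intervals around finitely many points of $X$ gives
$$\sum_X\psi r\le\liminf_n\int\psi|\nabla f_n|\,\mathrm d\mu.$$
By Fatou's lemma, the average of the right side is at most $\liminf_n\int\psi|\nabla f_n|\,\mathrm d\gamma$. This is at most $\int_E\psi\gamma\,\mathrm d\mathcal H^{d-1}$ by the perimeter bound, since $\partial O\subset E$. Monotone convergence removes the support restriction.

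Taking $\psi=1$ shows that $X$ is locally finite in $N$ for almost every needle. The set $E\cap N$ has empty interior. By connectedness, $g-y'$ therefore has one sign almost everywhere on each component of $N\setminus X$. This sign changes at each point of $X$.

**Step 3: one needle.** Fix $\eta>0$ and a compact subinterval of $N$ with mass at least $1-\eta$ and endpoints outside $X$. Let $s_1<\dots<s_n$ be the crossings in it, and put $v_i=V(s_i)$. Because the signs alternate, $p$ is within $\eta$ of $\pm\sum_i(-1)^iv_i$ modulo one.

Consider each component $S$ of $\{w<\varepsilon\}$ in the line that contains some $s_i$. Let $v_S$ minimize $J$ on the closure of $V(S)$, which is an interval of length $\mu(S)$. The crossings in $S$ are consecutive. Their alternating sum is within $\mu(S)$ of $0$ if their number is even, and within $\mu(S)$ of $\pm v_S$ if it is odd. Make these replacements and use subadditivity. We obtain a $p'$ with $|p'-p|\le\eta+\mu(w<\varepsilon)$ and
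$$J(p')\le\sum_{i:\,w(s_i)\ge\varepsilon}J(v_i)+\sum_SJ(v_S).$$

In the first sum, (4) gives $\varepsilon'J(v_i)\le w(s_i)r(s_i)$. In the second, $r\ge J(v_S)$ throughout $S$. So (1), applied at a crossing $s_i\in S$, gives
$$\varepsilon'J(v_S)\le w(s_i)r(s_i)+\int_S\Theta(w)\,\mathrm d\mu.$$
Add these inequalities, use (3), and let $\eta\to0$:
$$\sum_Xwr+\int\Theta(w)\,\mathrm d\mu\ge\varepsilon'I\Big(1-\frac{\mu(w<\varepsilon)}{p_*}\Big).$$
Averaging over the needles and using Step 2 with $\psi=w$ proves the lemma. ∎

### Proof of Theorem 2

Put $w=u_a-g_a$. By continuity, each of $g_0,g_1$ takes values in the support of its law, so $w\ge0$. If $|\nabla g_{a'}|\le K$ on $E$, compatibility gives $\int_E\gamma\,\mathrm d\mathcal H^{d-1}\le K\rho_*$ and
$$u_a-Q=\int w\,\mathrm d\Pi\ge\frac1{K\rho_*}\int_Ew\gamma\,\mathrm d\mathcal H^{d-1}.$$
In each case it remains to find $K$ and to verify (1).

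**(a)** Take $K=M$, $\varepsilon'=\varepsilon$ and $\Theta=\frac M2 1_{[0,\varepsilon)}$. The interval $S$ has length at least $2(\varepsilon-w(z))/M$, which gives (1).

**(b)** Taylor's formula, applied to the nonnegative functions $g_{a'}-l_{a'}$ and $u_{a'}-g_{a'}$, gives $K=\sqrt{2MD}$. This is Glaeser's inequality [13]. Take $\varepsilon'=\varepsilon$ and $\Theta(s)=\frac{\sqrt{2M}}\pi(\varepsilon-s)_+^{1/2}$.

Along a line through $z$, the function $w$ lies below a parabola $m+M(s-s_0)^2/2$ that touches it at $z$. In particular, $m\le w(z)$. The interval where this parabola is below $\varepsilon$ contains $z$, so it lies in $S$. Hence
$$\int_S\Theta(w)\,\mathrm d\mathcal H^1\ge\frac{\sqrt{2M}}\pi\int_{\mathbb R}\Big(\varepsilon-m-\frac{Ms^2}2\Big)_+^{1/2}\mathrm ds=\varepsilon-m\ge\varepsilon-w(z).$$

**(c)** Apply the Landau–Kolmogorov inequality on every line, and then (b).

**(d)** If $\rho_a$ is bounded, the bracket in (2) is $\varepsilon I-O(\varepsilon^{3/2})$.

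For a general modulus, we may assume that $\omega$ is positive and nondecreasing, with $\omega(0+)=0$. A unit step along the gradient shows that $K=L+\omega(1)$ works. For $\delta>0$, take $\varepsilon'=\delta\omega(\delta)$, $\varepsilon=2\varepsilon'$ and $\Theta=\omega(\delta)1_{[0,\varepsilon)}$.

If $w(z)\ge\varepsilon'$, then (1) is trivial. Otherwise, move along the line in a direction in which the derivative of $w$ at $z$ is nonpositive. Then $w<\varepsilon$ for a distance $\delta$, so (1) holds. Lemma 1 gives
$$u_a-Q\ge\frac{\delta\omega(\delta)}{K\rho_*}\Big[I\Big(1-\frac{G(\varepsilon)}{p_*}\Big)-2\|\rho_a\|_\infty\,\omega(\delta)\Big],$$
which is positive for small $\delta$. The lower end is symmetric. ∎

## Appendix B. Construction of Near-Extremal SCMs

We work on $\mathbb R^2$ with coordinates $(x,t)$. Ignoring the other coordinates gives the same laws, norms and query in every dimension $d\ge2$. We prescribe each function in a thin vertical strip, and then correct its law exactly outside the strip.

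### B.1 Matching the observational law

Let $P$ be of Beta type on $[l,u]$, with density $\rho$ and CDF $F$. Put $\Delta(y)=\min(y-l,u-y)$ and $b=F^{-1}\circ\Phi$.

We have $|\rho^{(j)}|\le C_j\rho\Delta^{-j}$ and $\rho\Delta\asymp\min(F,1-F)$. Also $b'=\varphi/\rho(b)$ and $\Phi(-|t|)\asymp\varphi(t)/(1+|t|)$. These facts and repeated differentiation of $\log b'$ give, for $j\ge1$,
$$b'\asymp(1+|t|)\Delta(b),\qquad|b^{(j)}|\le C_j(1+|t|)^{j-1}b',\qquad ce^{-Ct^2}\le\Delta(b)\le Ce^{-ct^2}.\tag{5}$$
Here and below, constants depend on $P$ only through its exponents, the length of its support, and bounds on its smooth factor, that factor's reciprocal and its derivatives.

Call a smooth function $n$ on $(l,u)$ *tame* if $|n^{(j)}|\le C_{j,\delta}\Delta^{-j-\delta}$ for all $j\ge0$ and $\delta>0$. We write $nP$ for the measure with density $n$ relative to $P$.

**Lemma 2 (Interpolation).** *Let $q$ be smooth on $\mathbb R$, with values in a compact subset of $(l,u)$. Suppose $q'\ge ce^{-2|t|}$ and $|q^{(j)}|\le C_jq'$ for $j\ge1$. For $\theta\in[0,1]$, the law of $T=(1-\theta)q+\theta b$ is $n_\theta P$, where $n_\theta$ is bounded and tame uniformly in $\theta$.*

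*Proof.* Treating $t\le0$ and $t\ge0$ separately shows that $\Delta(T)\asymp(1-\theta)+\Delta(b)$. Since $\alpha_\pm\ge1$, it also shows that $\rho(T)\ge c\rho(b)$. By (5),
$$T'\ge cb',\qquad T'\ge ce^{-2|t|}\Delta(T),\qquad|T^{(j)}|\le C_j(1+|t|)^{j}T'.$$
At $y=T(t)$ we have $n_\theta(y)=\varphi(t)/(T'(t)\rho(y))$. With $\bar\alpha=\max(\alpha_-,\alpha_+)$, it follows that
$$n_\theta\le C\qquad\text{and}\qquad n_\theta\le C\varphi(t)e^{2|t|}\Delta^{-\bar\alpha}.\tag{6}$$
Differentiating $\log n_\theta$ with $\partial_y=(T')^{-1}\partial_t$ gives $|n_\theta^{(j)}|\le C_je^{C_j|t|}\Delta^{-j}n_\theta$.

For $0<\delta\le1$, bound the last factor by the geometric mean of the two estimates in (6), with weight $\delta/\bar\alpha$ on the second. The power of $\varphi$ absorbs the exponentials, which gives the tameness estimate on the range of $T$.

If $\theta<1$, this range is relatively compact in $(l,u)$, and all derivatives of $n_\theta$ tend to zero at its ends. So the extension by zero is smooth. If $\theta=1$, then $n_\theta=1$. ∎

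The hypotheses on the derivatives of $q$ hold whenever $q$ is a smooth function of $\tanh t\in[-1,1]$ with positive derivative.

**Lemma 3 (Correction).** *Let $0\le n\le1$ be tame and put $m=\int n\,\mathrm dP$. Let $0\le\chi\in C_c^\infty(\mathbb R)$ satisfy $\|\chi\|_\infty\|n\|_\infty\le1-\eta$ for some $\eta>0$. Let $H(x,\cdot)$ be the increasing map from $N(0,1)$ to $[1+\chi(x)(m-n)]P$. Then $H$ is smooth and equals $b(t)$ wherever $\chi(x)=0$. Each derivative of $H$ is bounded in terms of $P,\chi,\eta$ and the tameness constants.*

*Proof.* Write $H=b(s)$, where $s=s(x,t)$ solves
$$\int_{-\infty}^sK(x,v)\varphi(v)\,\mathrm dv=\Phi(t),\qquad K(x,v)=1+\chi(x)\big(m-n(b(v))\big)\in[\eta,C].$$
The implicit function theorem shows that $s$ is smooth. We have $\Phi(s)\asymp\Phi(t)$ and $1-\Phi(s)\asymp1-\Phi(t)$. By concavity of $J$, the ratio $r=\varphi(t)/\varphi(s)$ is bounded above and below. In particular, $|s^2-t^2|\le C$.

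The function $S(s)=\varphi(s)^{-1}\int_{-\infty}^s(m-n\circ b)\varphi$ is bounded, since the integral over $\mathbb R$ is zero. For $\partial\in\{\partial_x,\partial_t\}$,
$$s_t=\frac rK,\qquad s_x=-\frac{\chi'S}K,\qquad\partial r=r\,(s\,\partial s-t\,\partial t),\qquad S'=m-n\circ b+sS.$$
By induction, each derivative of $s$ is a polynomial in $s,t,r,S,1/K$ and the derivatives of $\chi$ and $n\circ b$. By tameness and (5), it is $O(e^{\delta t^2})$ for every $\delta>0$. For $j\ge1$, (5) gives $b^{(j)}(s)=O(e^{-ct^2})$. The chain rule finishes the proof. ∎

We use Lemma 3 as follows. Suppose a function pushes $\gamma$, restricted to a vertical strip, forward to $nP$. Then the strip has mass $m$. Let $\Omega$ be the plane or a vertical half-plane containing the strip. Choose $\chi$ with $\int\chi\varphi=1$, supported over $\Omega$ and away from the strip. Extending the function by $H$ gives, on $\Omega$, the pushforward
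$$nP+(\gamma(\Omega)-m)P+(m-n)P=\gamma(\Omega)P.\tag{7}$$

We also use the following fact. The density of $\varsigma=\tanh t$, extended by zero, is $C^\infty$ on $\mathbb R$. Consequently its CDF, $\Phi(t)$, is a smooth function of $\varsigma\in[-1,1]$.

### B.2 The counterfactual function

Put $\beta=\alpha-\frac12$.

**Lemma 4.** *Let $P_a$ be of Beta type and let $0<\eta\le1/4$. There are constants $R,\lambda_0,C_j$ such that, for each $\lambda\ge\lambda_0$, functions $w$ as in (a) and (b) exist. Each is smooth, has the law of $W$, and satisfies*
$$\lim_{t\to-\infty}w(x,t)=0\quad\text{whenever }|x-x_0|\ge R/\lambda.\tag{8}$$

*(a) $\|w\|_j\le C_j\lambda^j$ for all $j\ge1$, $\|w\|_2\le(1+2\eta)\lambda^2$, and*
$$\int w(x_0,t)\varphi(t)\,\mathrm dt\le\Big(\frac{\sqrt2\,\pi I}{(1-\eta)^3c_0B(\alpha,\frac12)\lambda}\Big)^{1/\beta}\int_0^1(s+3\eta)^{1/\beta}\mathrm ds.$$

*(b) $\|w\|_1\le C_1\lambda$. If $\alpha>1$, then $\sup_tw(x_0,t)\le C_0\lambda^{-1/(\alpha-1)}$. If $\alpha=1$, this supremum can be made arbitrarily small.*

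*Proof.* Let $P$ be the law of $W$, with density $\rho$ on $[0,\ell]$. Constants may depend on $\eta$, but not on $\lambda$ or on the parameter $\varepsilon$ below.

**Step 1: the core.** Choose a smooth even function $h$ with $|h''|\le1$ that equals $\xi^2/2$ near $0$, is positive off $0$, and is constant for $|\xi|\ge1$. For $0<\varepsilon\le\varepsilon_0$, put
$$\xi=\lambda(x-x_0),\qquad\zeta(t)=\big(\Phi(t)+\eta(2+\varsigma)\big)^{1/\beta},\qquad v=\varepsilon\zeta(t)+h(\xi)(1+\eta\varsigma).$$
On the *core* $|\xi|\le2$, let $w=v$ for (a) and $w=\sqrt v$ for (b). Take $h$ and $\varepsilon_0$ so small that $w<\ell/2$ there.

Let $\varrho$ be the density of the pushforward by $v$ of $\gamma$ restricted to the core. We claim that $\varrho$ is smooth, vanishes below $c\varepsilon$, and satisfies
$$|\varrho^{(j)}(s)|\le C_j\lambda^{-1}s^{-1/2-j}.\tag{9}$$
To see this, fix $\xi$ and put $\sigma=\varepsilon+h(\xi)$. Then $v/\sigma$ is a convex combination of $\zeta$ and $1+\eta\varsigma$. Both are positive smooth functions of $\varsigma\in[-1,1]$ with positive derivative. So the conditional density of $v$ is smooth, is supported in $[c\sigma,C\sigma]$, and has $j$-th derivative $O(\sigma^{-1-j})$. Only $|\xi|\le C\sqrt s$ contributes at level $s$. Integrating in $x$ proves the claim.

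**Step 2: the core fits under the target density.** Let $n_0P$ be the pushforward by $w$ from the core. We choose $\varepsilon$ so that $n_0\le(1-\eta)^2$ and $n_0$ is uniformly tame.

For (a), note that $(\zeta^\beta)'\ge\varphi$, so $\zeta^\beta$ has density at most one. Thus $\varepsilon\zeta$ has density at most $\beta\varepsilon^{-\beta}y^{\beta-1}$. Levels $s$ below a small fixed $s_0$ involve only the quadratic part of $h$. Conditioning on $t$ gives, at these levels,
$$\varrho(s)\le\frac{I+C/\lambda}{\lambda}\int_0^s\frac{2\,\beta\varepsilon^{-\beta}y^{\beta-1}}{\sqrt{2(1-\eta)(s-y)}}\,\mathrm dy=\frac{\sqrt2\,\pi\,(I+C/\lambda)}{\lambda\sqrt{1-\eta}\,B(\alpha,\frac12)}\,\varepsilon^{-\beta}s^{\alpha-1}.$$
The equality uses $\beta B(\beta,\frac12)B(\alpha,\frac12)=\pi$. Choose
$$\varepsilon^\beta=\frac{\sqrt2\,\pi I}{(1-\eta)^3c_0B(\alpha,\frac12)\lambda}.$$
Since $\rho(s)\sim c_0s^{\alpha-1}$, we get $n_0\le(1-\eta)^2$ on $(0,s_0]$ for small $s_0$ and large $\lambda$. Above $s_0$, (9) gives $n_0=O(1/\lambda)$. Finally, $s\ge c\varepsilon$ on the support of $n_0$, so (9) gives $|n_0^{(j)}|\le C_j\lambda^{-1}\varepsilon^{-\beta}s^{-j}\le C_j's^{-j}$.

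For (b), we have $n_0(s)=2s\varrho(s^2)/\rho(s)$, which vanishes below $c\sqrt\varepsilon$. By (9),
$$|n_0^{(j)}(s)|\le C_j\lambda^{-1}\varepsilon^{-(\alpha-1)/2}s^{-j}.$$
If $\alpha>1$, take $\varepsilon^{(\alpha-1)/2}=C/\lambda$ with $C$ large. If $\alpha=1$, every $\varepsilon\le\varepsilon_0$ works once $\lambda\ge\lambda_0$.

**Step 3: extension.** On $1\le|\xi|\le2$, the function $w$ equals a function $q(t)$ that satisfies the hypotheses of Lemma 2 uniformly in $\varepsilon$. Choose $R$ and a smooth even $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $[-2,2]$, $\theta=1$ for $|\xi|\ge R$, and $\ell|\theta''|\le1$. On $2\le|\xi|\le R$, put
$$w=(1-\theta(\xi))q(t)+\theta(\xi)b(t).$$
This region has mass $O(1/\lambda)$. By Lemma 2, the pushforward from the strip $|\xi|\le R$ is $nP$, where $n$ is uniformly tame and $n\le(1-\eta)^{3/2}$ for large $\lambda$.

Fix $\chi\in C_c^\infty(\mathbb R\setminus\{x_0\})$ with $\int\chi\varphi=1$ and $0\le\chi\le(1-\eta)^{-1/2}$. For large $\lambda$, its support misses the strip. Outside the strip, put $w=H$ from Lemma 3. Then $w$ is smooth and satisfies (8), and it has law $P$ by (7).

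**Step 4: estimates.** Outside the strip, all derivatives are $O(1)$. In case (a), all derivatives in $(\xi,t)$ are $O(1)$ in the strip, and $|w_{\xi\xi}|\le1+\eta$. Hence $\|w\|_j\le C_j\lambda^j$ and $\|w\|_2\le(1+\eta)\lambda^2+O(\lambda)$. In case (b), the first derivatives in $(\xi,t)$ are $O(1)$, because $|v_\xi|+|v_t|\le C\sqrt v$.

Finally, $w(x_0,t)$ equals $\varepsilon\zeta(t)$ in (a) and $\sqrt{\varepsilon\zeta(t)}$ in (b), and $\zeta\le(\Phi+3\eta)^{1/\beta}$. ∎

### B.3 The factual function

The next function crosses $y'$ near the line $x=x_0$ almost as steeply as Glaeser's inequality permits. That crossing therefore carries little posterior mass. The remaining mass is sent to the region where (8) applies.

**Lemma 5.** *Let $P_{a'}$ be of Beta type, $0<\eta\le1/4$ and $R>0$. For each sufficiently large $\lambda$ and all sufficiently small $\tau>0$, there is a smooth $g^\tau$ with law $P_{a'}$ whose posterior $\Pi^\tau$ has mass one. It satisfies $\|g^\tau\|_j\le C_j\lambda^j$ for $j\ge1$ and $\|g^\tau\|_2\le(1+2\eta)\lambda^2$, with $C_j$ independent of $\lambda$ and $\tau$. For every bounded continuous $w\ge0$ satisfying (8),*
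$$\limsup_{\tau\downarrow0}\int w\,\mathrm d\Pi^\tau\le\frac{I}{(1-\eta)^2\rho_*\lambda\sqrt{2D}}\int w(x_0,t)\varphi(t)\,\mathrm dt.$$

*Proof.* **Step 1: the core.** Mollify the tent function $\big((1-\eta/2)\sqrt{2D}-|\xi|\big)_+$ with a narrow even kernel, and integrate from $0$. This gives a smooth odd function $h$ such that, for some $R_1$:

* $|h''|\le1$ and $h'(0)\ge(1-\eta)\sqrt{2D}$;
* $h'>0$ on $(-R_1,R_1)$;
* $h=h_\infty=(1-\eta/2)^2D$ on $[R_1,\infty)$, so that $(1+\eta)h_\infty<D$.

Put $y_\tau=y'-\tau$, $x_\tau=\Phi^{-1}(F_{a'}(y_\tau))$, $\xi=\lambda(x-x_\tau)$ and $R_2=\max(R,R_1)+1$. On the core $|\xi|\le R_2$, define
$$g^\tau=y_\tau+h(\xi)(1+\eta\varsigma).$$
For small $\tau$, its values lie in a fixed compact subset of $(l_{a'},u_{a'})$.

The pushforward from the core has a smooth density, and this density and each of its derivatives are $O(1/\lambda)$. Indeed, at $y_\tau+s$ with $|s|\le h_\infty/2$, the density is
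$$\int\frac{\varphi(x_\tau+\xi/\lambda)\,\varphi(t)}{\lambda h'(\xi)(1+\eta\varsigma)}\,\mathrm dt,\qquad\xi=h^{-1}\Big(\frac s{1+\eta\varsigma}\Big),\tag{10}$$
and here $h'(\xi)$ is bounded below. For $|s|\ge h_\infty/4$, condition on $\xi$ instead. Only values with $|h(\xi)|\ge h_\infty/5$ contribute, and each gives an affine image of the smooth density of $\varsigma$.

**Step 2: extension.** Let $P^+$ be $P_{a'}$ conditioned on $Y>y_\tau$. It is of Beta type, with constants uniform in small $\tau$.

On the half-plane $x>x_\tau$, proceed as in Step 3 of Lemma 4 with $P=P^+$. Starting at $\xi=R_2$, interpolate from $q=y_\tau+h_\infty(1+\eta\varsigma)$ to $b$ over a fixed $\xi$-interval, with $L|\theta''|\le1$. The right half of the core and the interpolation region together have pushforward $nP^+$, where $n=O(1/\lambda)$ is uniformly tame. Apply Lemma 3 with a fixed $\chi$ supported in $(x_0+1,x_0+2)$ and satisfying $\int\chi\varphi=1$. By (7), the half-plane has pushforward $(1-F_{a'}(y_\tau))P^+$.

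On $x<x_\tau$, use the same construction after the reflections $x\mapsto-x$ and $y\mapsto-y$. It agrees with the core because $h$ is odd.

The resulting $g^\tau$ is smooth and has law $P_{a'}$. It is less than $y_\tau$ on $x<x_\tau$. The derivative bounds follow as in Step 4 of Lemma 4.

**Step 3: the posterior.** For small $\tau>0$, the level set $\{g^\tau=y'\}$ has two parts.

The first part lies in the core. It is the graph
$$x=x_\tau+\lambda^{-1}h^{-1}\big(\tau/(1+\eta\varsigma)\big),$$
on which $g^\tau_x>0$. There, $\rho_*\Pi^\tau$ equals $\varphi(x)\varphi(t)\,\mathrm dt/g_x^\tau$. Its mass is (10) at $s=\tau$.

The second part lies in $\xi>R_2$, where $g_t^\tau>0$. It is a graph $t=t(x)$ over an open set of $x$. There, $\rho_*\Pi^\tau$ equals $\varphi(x)\varphi(t)\,\mathrm dx/g^\tau_t$. This is $\varphi(x)\,\mathrm dx$ times the conditional density of $g^\tau$ at $y'$ given $x$.

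The two masses are therefore the values at $y'$ of the pushforward densities from the core and from its complement. Both densities are continuous near $y'$, by Step 1 and Lemmas 2 and 3. Their sum is $\rho_{a'}$, so $\Pi^\tau$ has mass one.

**Step 4: the limit.** Fix $\lambda$ and let $\tau\downarrow0$. For $\xi>R_2$, Lemmas 2 and 3 show that the conditional law of $g^\tau$ given $x$ is at most $CP^+$. Hence the second part of $\Pi^\tau$ has $x$-marginal at most $C\varphi(x)\,\mathrm dx$. Moreover,
$$\Phi(t(x))\le CP^+(Y\le y')=O(\tau),$$
so $t(x)\to-\infty$ uniformly. For small $\tau$, this part lies in $x\ge x_0+R/\lambda$. By (8) and dominated convergence, its contribution to $\int w\,\mathrm d\Pi^\tau$ tends to zero.

The contribution of the first part tends to
$$\frac I{\rho_*\lambda h'(0)}\int\frac{w(x_0,t)\varphi(t)}{1+\eta\tanh t}\,\mathrm dt,$$
which is at most the stated bound. ∎

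## Appendix C. Proofs of Theorems 1 and 3

All SCMs constructed here are $C^\infty$ and use two noise coordinates. The lower bounds on the gap come from Theorem 2 and do not involve $d$. This gives the claimed uniformity in $d$ and the statements about $C^\infty$ SCMs.

### Proof of Theorem 1

Take $g_{a'}=F_{a'}^{-1}(\Phi(x))$, which is Lipschitz by (5). Its posterior is the standard normal law on the line $x=x_0$. Take $g_a=u_a-w$, with $w$ from Lemma 4(b) for $\eta=1/4$ and $\lambda=\lambda_0$.

These SCMs are compatible and have a common Lipschitz bound. Moreover, $u_a-Q\le\sup_tw(x_0,t)$, which can be made arbitrarily small. ∎

### Proof of Theorem 3

**Lower bounds on the gap.** For (a), use Theorem 2(a) with $\varepsilon=cM^{-1/(\alpha-1)}$ and $c$ small. Since $G(\varepsilon)=O(\varepsilon^\alpha)$, the bracket is at least $\varepsilon I/2$ for large $M$.

For (c), as $\varepsilon\to0$,
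$$\mathbb E(\varepsilon-W)_+^{1/2}\sim c_0B(\alpha,\tfrac32)\,\varepsilon^{\alpha+1/2}=\frac{c_0B(\alpha,\frac12)}{2\alpha+1}\,\varepsilon^{\beta+1}.$$
At $\varepsilon=\varepsilon_M$, the bracket in (2) is therefore
$$\varepsilon_MI\Big(1-\frac2{2\alpha+1}+o(1)\Big).$$
This is the lower bound in (c). Combining it with Theorem 2(c) gives the lower bound in (b).

**Upper bounds on the gap.** Take $g_a=u_a-w$ from Lemma 4 and $g_{a'}=g^\tau$ from Lemma 5, with the same $\eta$, $R$ and $\lambda$. These SCMs are compatible. Let $\tau\downarrow0$.

For (a), use Lemma 4(b) with $\eta=1/4$ and $\lambda=cM$, where $c$ is small. The gap is at most $C\lambda^{-1-1/(\alpha-1)}$.

For (b), use Lemma 4(a) with $\eta=1/4$ and $\lambda=cM^{1/k}$, where $c$ is small. The gap is at most $C\lambda^{-1-1/\beta}$, and $1+1/\beta=(2\alpha+1)/(2\alpha-1)$.

For (c), use Lemma 4(a) with $\lambda^2=M/(1+2\eta)$. This gives
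$$\limsup_{M\to\infty}\frac{\rho_*\sqrt{2MD}}{I\,\varepsilon_M}\operatorname{Gap}_2(M)\le\frac{(1+2\eta)^{(1+1/\beta)/2}}{(1-\eta)^{2+3/\beta}}\int_0^1(s+3\eta)^{1/\beta}\,\mathrm ds.$$
As $\eta\to0$, the right side tends to $\beta/(\beta+1)=(2\alpha-1)/(2\alpha+1)$, which matches the lower bound. The formula for $\alpha=1$ follows from $B(1,\frac12)=2$ and $c_0=\rho_a(u_a)$. ∎
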